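# SHARP KURDYKA-ŁOJASIEWICZ CONDITIONS FOR CONVERGENCE OF DESCENT METHODS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Noll and Hosseini on subgradient-oriented descent use a Kurdyka-Łojasiewicz inequality with a concave desingularizing function $\kappa$. We determine how far concavity can be relaxed. Let the manifold be complete and of dimension at least two, and let $\kappa'(0+)=\infty$. Then the inequality forces all bounded Armijo descent sequences with bounded step sizes to converge if and only if $q^{-1/2}$ is integrable, where $q$ is the largest $1$-Lipschitz minorant of $(\kappa')^{-2}$. For unrestricted step sizes, the exact condition is that $\kappa'$ has an integrable nonincreasing majorant. With bounded step sizes, concavity can be omitted for upper-$C^2$ objectives. It cannot be omitted for $C^{1,\omega}$ objectives if the modulus $\omega$ is weaker than Lipschitz. For upper-$C^{1,\alpha}$ objectives, $0<\alpha<1$, it can be replaced by $\kappa'\in L^{(1+\alpha)/(2\alpha)}$, and this exponent is optimal.

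*Key words and phrases.* Riemannian manifolds, Kurdyka-Łojasiewicz inequality, Descent methods, Counterexamples.

*AMS Subject Classifications:* 49J52, 65K05, 26D10.

## 1. Introduction

This paper asks which gradient inequalities force the iterates of a descent method to converge. Sufficient decrease alone does not, even for a smooth objective $f$; see [1]. The usual remedy is the Kurdyka-Łojasiewicz inequality
$$\kappa'\big(f(x)-f(\bar x)\big)\operatorname{dist}(0,\partial f(x))\ge1$$
near an accumulation point $\bar x$, where $\kappa$ is increasing and $\kappa(0)=0$. Noll [10] used it to prove that subgradient-oriented descent converges to a single critical point when $f$ has a strict standard model and a bounded initial sublevel set. Hosseini [7, Theorem 4.5] extended this theorem to Riemannian manifolds, for an algorithm that includes a safeguard against large step sizes.

These results, like the abstract theorem of Attouch, Bolte and Svaiter [3], require $\kappa$ to be concave. Kurdyka's original inequality [9] has no such requirement. Concavity is not needed to bound the length of gradient curves, nor in the characterizations of the inequality by Bolte, Daniilidis, Ley and Mazet [4]. Wang and Wang [13] identified the smallest concave desingularizing function when one exists. The familiar nonconvergent examples do not decide whether discrete descent needs concavity. In [1] the gradient flow itself fails to converge, and the example of Ríos-Zertuche [11] concerns the subgradient method without a descent test.

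We answer this question for bounded sequences that follow subgradient-oriented directions and pass the Armijo test. The answer involves two integrals:
$$I(\kappa)=\int_0^\eta\Big(\inf_{0<s\le\eta}\big\{\kappa'(s)^{-2}+|r-s|\big\}\Big)^{-1/2}dr,\qquad J(\kappa)=\int_0^\eta\max_{r\le s\le\eta}\kappa'(s)\,dr. \tag{1.1}$$
The second is the construction of [13] applied to $\kappa$. It is finite exactly when $\kappa'$ is dominated by the derivative of a concave desingularizing function, and its sufficiency for convergence is the classical argument.

We prove that the strictly weaker condition $I(\kappa)<\infty$ suffices when the step sizes are bounded (Theorem 4.2). Our main result, Theorem 5.3, shows that both conditions are necessary, for each individual $\kappa$ with $\kappa'(0+)=\infty$, on every complete manifold of dimension at least two and for every retraction. If $I(\kappa)=\infty$, then for each prescribed constant step size there is a $C^1$ function satisfying the inequality with this $\kappa$ on which gradient descent passes every Armijo test and accumulates at a whole circle. If $J(\kappa)=\infty$, the same happens with suitable variable step sizes. Thus concavity cannot be relaxed for unrestricted step sizes, while the safeguard of [7] allows it to be relaxed exactly to $I(\kappa)<\infty$.

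We also determine when regularity of $f$ can replace concavity, again for bounded step sizes. For upper-$C^2$ functions, the class used in the recent line search methods [2, 8], every $\kappa$ will do. This fails for $C^{1,\omega}$ functions as soon as $\omega(h)/h\to\infty$ as $h\to0$, even under quadratic growth. For upper-$C^{1,\alpha}$ functions with $0<\alpha<1$, the condition $\kappa'\in L^p$ suffices exactly when $p\ge(1+\alpha)/(2\alpha)$; see Corollaries 4.3 and 5.4.

## 2. Preliminaries

Throughout, $M$ is a complete $n$-dimensional Riemannian manifold and $R:TM\to M$ is a retraction, that is, a smooth map with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. Riemannian norms are written $\|\cdot\|$. Euclidean norms and gradients in a chart are written $|\cdot|$ and $\nabla$. For a locally Lipschitz $f:M\to\mathbb R$, we denote by $\partial f$ and $f^\circ$ the Clarke subdifferential and directional derivative, and put
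$$|\partial f|(x)=\min\{\|g\|:g\in\partial f(x)\}.$$
The point $x$ is critical if $|\partial f|(x)=0$. Following [7, 10], the standard model of $f$ is *strict* if, for all $\bar x$ and $\epsilon>0$,
$$f(y)\le f(x)+f^\circ(x;\exp_x^{-1}y)+\epsilon\operatorname{dist}(x,y)\quad\text{for all }x,y\text{ near }\bar x.$$

**Definition 2.1** (Modulus). *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A $C^1$ function is of class $C^{1,\omega}$ if, locally in charts, $|\nabla f(x)-\nabla f(y)|\le C\omega(|x-y|)$ for some $C$. For $\omega(h)=h^\alpha$ we write $C^{1,\alpha}$.*

A modulus is subadditive, and $\omega(h)/h$ is nonincreasing. Every $C^1$ function on a compact interval is $C^{1,\omega}$ for some $\omega$.

**Definition 2.2** (Upper-$C^{1,\alpha}$ function). *Let $0<\alpha\le1$. A locally Lipschitz function $f$ is upper-$C^{1,\alpha}$ near $\bar x$ if, in a chart around $\bar x$ and for some $H\ge0$,*
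$$f(y)\le f(x)+\langle\xi,y-x\rangle+H|y-x|^{1+\alpha} \tag{2.1}$$
*for all $x,y$ near $\bar x$ and all $\xi\in\partial f(x)$.*

For $\alpha=1$ these are the upper-$C^2$ functions; see [2, Proposition 3.2]. Both $C^1$ functions and upper-$C^{1,\alpha}$ functions have strict standard models.

## 3. Kurdyka-Łojasiewicz inequality without concavity

In this section we compare the integrals (1.1) and relate them to the regularity of $f$. The first definition is [7, Definition 3.1] with concavity removed.

**Definition 3.1** (The Kurdyka-Łojasiewicz inequality). *A desingularizing function is a continuous $\kappa:[0,\eta]\to[0,\infty)$ with $\kappa(0)=0$ that is $C^1$ on $(0,\eta]$ with $\kappa'>0$. We write $m=1/\kappa'$. A locally Lipschitz $f$ satisfies $\mathrm{KL}(\kappa)$ at $\bar x$ if*
$$|\partial f|(x)\ge m\big(f(x)-f(\bar x)\big)$$
*for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$.*

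Let
$$q_\kappa(r)=\inf_{0<s\le\eta}\{m(s)^2+|r-s|\},$$
so that $I(\kappa)=\int_0^\eta q_\kappa^{-1/2}$. This is the Pasch-Hausdorff envelope of $m^2$, its largest $1$-Lipschitz minorant; see [12]. Distinguishing $s\ge r/2$ from $s<r/2$ gives
$$\kappa'(r)\le q_\kappa(r)^{-1/2}\le\max_{r/2\le s\le\eta}\kappa'(s)+\sqrt{2/r}.$$
Hence $I(\kappa)$ can diverge only at $0$, and
$$\kappa(\eta)\le I(\kappa)\le2J(\kappa)+3\sqrt\eta. \tag{3.1}$$
If $\kappa$ is concave, then $J(\kappa)=\kappa(\eta)$ and both integrals are finite.

**Definition 3.2** (The envelope inequality). *The function $f$ satisfies the envelope inequality at $\bar x$ if there are $\eta'>0$ and a $1$-Lipschitz function $q:(0,\eta')\to[0,\infty)$ with $\int_0^{\eta'}q^{-1/2}<\infty$ such that*
$$|\partial f|(x)^2\ge q\big(f(x)-f(\bar x)\big)$$
*for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta'$.*

Clearly $\mathrm{KL}(\kappa)$ with $I(\kappa)<\infty$ implies the envelope inequality. To derive it from regularity of $f$ instead, we show that a small subgradient at one level forces $m$ to be small at the levels just above.

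**Lemma 3.3.** *Let $f$ be upper-$C^{1,\alpha}$ near $\bar x$ and satisfy $\mathrm{KL}(\kappa)$ at $\bar x$, with $f(\bar x)=0$. There are a neighborhood $U$ of $\bar x$, a constant $C$ and $\eta_1\in(0,\eta]$ such that*
$$m(s)\le C\Big(|\partial f|(x)+(s-f(x))^{\alpha/(1+\alpha)}\Big)\quad\text{whenever }x\in U,\ 0<f(x)<s<\eta_1.$$

*Proof.* Work in a chart with $\bar x=0$. After multiplying $\kappa$ by a constant, we may assume that $\mathrm{KL}(\kappa)$ holds for the Euclidean norm. Choose $\delta>0$ so that this inequality and (2.1) hold on the ball of radius $4\delta$. Choose $\eta_1$ with $2\kappa(\eta_1)<\delta$ and $\eta_1<\delta^{1+\alpha}$.

Let $|x|<\delta$, $\xi\in\partial f(x)$ and $0<r=f(x)<s<\eta_1$. Put $\tau=(s-r)^{1/(1+\alpha)}<\delta$. It suffices to derive a contradiction from
$$m(s)>|\xi|+(2H+1)\tau^\alpha. \tag{3.2}$$
Let $S=\{y:|y|\le3\delta,\ f(y)\ge s\}$. Distances to $S$ are Euclidean, and infinite if $S$ is empty.

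Suppose that $|z|<2\delta$ and $0<e=\operatorname{dist}(z,S)\le\tau$. A nearest point $y\in S$ satisfies $|y|<3\delta$ and $f(y)=s$, so $0\notin\partial f(y)$. By the Lagrange multiplier rule [6, Theorem 6.1.1], some $\zeta\in\partial f(y)$ is a positive multiple of $y-z$. Since $|\zeta|\ge m(s)$, inequality (2.1) at $y$ gives
$$f(z)\le s-m(s)e+He^{1+\alpha}. \tag{3.3}$$
If $\operatorname{dist}(x,S)\le\tau$, we can take $z=x$. Inequality (2.1) at $x$ gives $s\le r+|\xi|e+He^{1+\alpha}$. Adding (3.3) yields $m(s)\le|\xi|+2He^\alpha$, contrary to (3.2). Hence $\operatorname{dist}(x,S)>\tau$. Moreover, (3.2) and (3.3) show that
$$f(z)<s-\tau^{1+\alpha}=r\quad\text{if }|z|<2\delta\text{ and }\operatorname{dist}(z,S)=\tau. \tag{3.4}$$

The compact set $Z=\{z:|z|\le2\delta,\ \operatorname{dist}(z,S)\ge\tau\}$ contains $x$, and $f<s$ on $Z$. Let $z$ maximize $\kappa(\max\{f(z),0\})-\frac12|z-x|$ over $Z$. Comparison with $x$ gives $f(z)\ge r$ and $|z-x|\le2\kappa(s)<\delta$. By (3.4), $z$ is interior to $Z$. Fermat's rule and the sum and chain rules [6, Section 2.3] now give $\zeta\in\partial f(z)$ with $\kappa'(f(z))|\zeta|\le\frac12$. This contradicts $\mathrm{KL}(\kappa)$. $\square$

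**Theorem 3.4.** *Let $0<\alpha\le1$ and $p_\alpha=(1+\alpha)/(2\alpha)$. If $f$ is upper-$C^{1,\alpha}$ near $\bar x$ and satisfies $\mathrm{KL}(\kappa)$ at $\bar x$ with $\kappa'\in L^{p_\alpha}(0,\eta)$, then $f$ satisfies the envelope inequality at $\bar x$. For $\alpha=1$, the condition on $\kappa'$ holds automatically.*

*Proof.* Assume $f(\bar x)=0$ and write $p=p_\alpha$. Since $2p\ge2$ and $|\partial f|$ is locally bounded, Lemma 3.3 gives $U,\eta_1,C$ with
$$m(s)^{2p}\le C\big(|\partial f|(x)^2+s-f(x)\big)\quad\text{for }x\in U,\ 0<f(x)<s<\eta_1. \tag{3.5}$$
Put $\eta'=\eta_1/3$ and
$$q(r)=\inf\{|\partial f|(x)^2+|r-f(x)|:\ x\in U,\ 0<f(x)<\eta'\}.$$
If there is no such $x$, the envelope inequality is vacuous. Otherwise $q$ is $1$-Lipschitz and $q(f(x))\le|\partial f|(x)^2$ for these $x$. It remains to prove integrability.

Let $0<\gamma\le\eta'$ and $q(r)<\gamma$. Some $x$ in the infimum has $|\partial f|(x)^2<\gamma$ and $|r-f(x)|<\gamma$. Then $s=r+\gamma$ satisfies $f(x)<s<f(x)+2\gamma<\eta_1$, and (3.5) gives $m(r+\gamma)^{2p}\le3C\gamma$. Take $\gamma=\tau^{-2}$. Translation invariance of Lebesgue measure yields
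$$\operatorname{meas}\{r\in(0,\eta'):q(r)^{-1/2}>\tau\}\le\operatorname{meas}\{s\in(0,\eta):\sqrt{3C}\,\kappa'(s)^p\ge\tau\}$$
for all $\tau\ge1/\sqrt{\eta'}$. Integrating in $\tau$, we obtain
$$\int_0^{\eta'}q^{-1/2}\le\sqrt{\eta'}+\sqrt{3C}\int_0^\eta(\kappa')^p<\infty.\qquad\square$$

We next show that neither inequality in (3.1) can be reversed, even as to finiteness. It is convenient to prescribe $\varphi=\kappa^{-1}$, for which $\varphi'(y)=m(\varphi(y))$.

**Example 3.5.** Let $z_i=2^{1-i}$ for $i\ge1$. Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$ and $\varphi'(y)=\inf_i\{4^{-i}+|y-z_i|\}$, and let $\kappa=\varphi^{-1}$. Since $(m^2)'=2\varphi''\circ\kappa$ almost everywhere, $m^2$ is $2$-Lipschitz. Thus $q_\kappa\ge m^2/2$ and $I(\kappa)<\infty$.

On the other hand, $\varphi(z_i)\ge4^{-i}/4$ and $\varphi'(z_i)\le4^{-i}$. Hence $r\kappa'(r)\ge1/4$ at $r=\varphi(z_i)$. Finiteness of $J(\kappa)$ would imply $r\kappa'(r)\to0$, so $J(\kappa)=\infty$.

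Near a point $o\in M$, the function $f=\varphi(\operatorname{dist}(\cdot,o))$ is $C^{1,1}$, and $\|\operatorname{grad}f\|=m(f)$ away from $o$. It therefore satisfies $\mathrm{KL}(\kappa)$ at $o$ with $I(\kappa)<\infty$, but has no concave desingularizing function there.

**Proposition 3.6.** *Let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0$. There is a desingularizing function $\kappa$ with $I(\kappa)=\infty$ whose inverse $\varphi$ is $C^{1,\omega}$ on $[0,1]$ and satisfies $\varphi'(0)=0$ and $\varphi(y)\ge y^2/512$. If $\omega(h)=h^\alpha$ with $0<\alpha<1$, then also $\kappa'\in L^p$ for all $1\le p<p_\alpha$.*

*Proof.* After multiplying $\omega$ by a constant, assume $\omega(h)\ge h$ on $[0,1]$. For $k\ge1$, divide $[2^{-k},2^{1-k}]$ into $N_k$ intervals of equal length $e_k=2^{-k}/N_k$. For odd $k$ take $N_k=1$. For even $k$ take the least $N_k$ with $\omega(e_k)\ge4^ke_k$.

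Let $1=z_1>z_2>\cdots$ be all the endpoints and $b_i=z_i-z_{i+1}$. Choose $\epsilon_i\in(0,b_i]$ with $\omega(\epsilon_i)\le b_i$, and define
$$\varphi(0)=0,\qquad\varphi'(y)=\omega\Big(\inf_i\{\epsilon_i+|y-z_i|\}\Big).$$
Then $\varphi'$ has modulus $\omega$, vanishes only at $0$, and satisfies $\varphi'(z_i)\le b_i$. Integration over the middle half of $[z_{i+1},z_i]$ gives
$$\Delta_i:=\varphi(z_i)-\varphi(z_{i+1})\ge b_i\omega(b_i)/8\ge b_i^2/8.$$
Every interval $[0,y]\subset[0,1]$ contains an undivided dyadic interval of length at least $y/8$. Hence $\varphi(y)\ge y^2/512$.

Let $\kappa=\varphi^{-1}$. On $[\varphi(z_{i+1}),\varphi(z_i)]$ we have $q_\kappa\le b_i^2+\Delta_i\le9\Delta_i$. Therefore
$$I(\kappa)\ge\frac13\sum_i\sqrt{\Delta_i}\ge\frac19\sum_kN_k\sqrt{e_k\omega(e_k)}=\infty,$$
because each even $k$ contributes at least $1$ to the last sum.

Finally, let $\omega(h)=h^\alpha$. For even $k$, minimality of $N_k$ gives $e_k\ge\frac12\,4^{-k/(1-\alpha)}$. It follows that $N_ke_k^{(1+\alpha)/2}\le2$, and this also holds for odd $k$. If $1\le p<p_\alpha$, then $\alpha(p-1)<1$ and
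$$\int_0^{\varphi(1)}(\kappa')^p=\int_0^1(\varphi')^{1-p}\le C\sum_kN_ke_k^{1+\alpha-\alpha p}\le2C\sum_k2^{-k\alpha(p_\alpha-p)}<\infty.\qquad\square$$

## 4. Convergent descent methods on Riemannian manifolds

We work with the following class of sequences.

**Definition 4.1** (Descent sequence). *A bounded sequence $\{x_j\}$ in $M$ is a descent sequence for $f$ if, for some $c_1\in(0,1)$ and $0<\lambda\le\Lambda$,*
$$x_{j+1}=R_{x_j}(d_j),\qquad d_j=-t_jP_j^{-1}g_j,\qquad f(x_j)-f(x_{j+1})\ge c_1\langle g_j,-d_j\rangle, \tag{4.1}$$
*where $t_j>0$, $g_j\in\partial f(x_j)$, and $P_j$ is symmetric with spectrum in $[\lambda,\Lambda]$. It is safeguarded if $\sup_jt_j<\infty$.*

By *the algorithm* we mean Algorithm 2 of [7] with a finite upper safeguard $t^-$. At $x_j$ it first tries $d=-t_j^*P_j^{-1}g$, where $t_j^*$ is a memorized step size and $g\in\partial f(x_j)$. It accepts this step if the inequality in (4.1) holds. Otherwise it adds subgradients to its model and possibly reduces the step size. After acceptance, the step size is kept or enlarged and then projected onto an interval $[t_-,t^-]$ to give $t_{j+1}^*$.

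Suppose that $L=\{x:f(x)\le f(x_1)\}$ is bounded. By [7, Theorem 4.4 and (4.3)], every infinite run is a safeguarded descent sequence. Under the standing assumptions of [7], such a run has a critical accumulation point if the standard model is strict [7, Theorem 4.5, first assertion]. We use this last fact only to identify the limit as critical.

**Theorem 4.2.** *Let $f$ be locally Lipschitz, and let $\bar x$ be an accumulation point of a descent sequence $\{x_j\}$. Then $\sum_j\operatorname{dist}(x_j,x_{j+1})<\infty$ and $x_j\to\bar x$ in each of the following cases:*

*(a) the sequence is safeguarded and $f$ satisfies the envelope inequality at $\bar x$;*

*(b) $f$ satisfies $\mathrm{KL}(\kappa)$ at $\bar x$ with $J(\kappa)<\infty$.*

*Proof.* Put $r_j=f(x_j)-f(\bar x)$, $\Delta_j=r_j-r_{j+1}$ and $D_j=\operatorname{dist}(x_j,x_{j+1})$. The numbers $r_j$ decrease to $0$, and
$$\langle g_j,-d_j\rangle\ge\frac{\lambda}{t_j}\|d_j\|^2\ge\frac\lambda\Lambda\|g_j\|\|d_j\|.$$
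In particular $\Delta_j=0$ implies $d_j=0$. If some $r_j$ vanishes, the sequence is eventually constant, so we assume that all $r_j>0$.

There is $C$ with $D_j\le C\|d_j\|$. This follows from smoothness of $R$ when $\|d_j\|\le1$, and from boundedness of the sequence otherwise. Hence, for some $a\in(0,1]$,
$$\Delta_j\ge a\,|\partial f|(x_j)D_j,\qquad\text{and in case (a) also}\quad\Delta_j\ge aD_j^2. \tag{4.2}$$

Choose $\delta>0$ so small that the assumed gradient inequality applies to every $x_j\in B(\bar x,2\delta)$, and consider such an $x_j$. In case (a), for $r_{j+1}<s<r_j$,
$$q(s)\le q(r_j)+\Delta_j\le|\partial f|(x_j)^2+\Delta_j.$$
By (4.2), $D_j^2q(s)\le2\Delta_j^2/a^2$. Averaging over $s$ gives
$$D_j\le\int_{r_{j+1}}^{r_j}w(s)\,ds \tag{4.3}$$
with $w=\sqrt2\,a^{-1}q^{-1/2}$. In case (b), $D_j\le\kappa'(r_j)\Delta_j/a$, so (4.3) holds with $w(s)=a^{-1}\max_{[s,\eta]}\kappa'$.

In both cases $w$ is integrable. Choose $k$ with $\operatorname{dist}(x_k,\bar x)<\delta$ and $\int_0^{r_k}w<\delta$. By induction and (4.3), all later iterates lie in $B(\bar x,2\delta)$, and $\sum_{j\ge k}D_j\le\int_0^{r_k}w$. The sequence is thus Cauchy, and its limit is $\bar x$. $\square$

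Together with Theorem 3.4, this gives the following result.

**Corollary 4.3.** *Let a locally Lipschitz $f$ satisfy $\mathrm{KL}(\kappa)$ at an accumulation point $\bar x$ of a safeguarded descent sequence. The sequence has finite length and converges to $\bar x$ if one of the following holds:*

- *$I(\kappa)<\infty$;*
- *$f$ is upper-$C^2$ near $\bar x$;*
- *$f$ is upper-$C^{1,\alpha}$ near $\bar x$ and $\kappa'\in L^{(1+\alpha)/(2\alpha)}$.*

*If the sequence is a run of the algorithm in the setting of [7], with $L$ bounded and a strict standard model, then $\bar x$ is critical.*

By (3.1) and Example 3.5, the first case strictly extends the second assertion of [7, Theorem 4.5].

## 5. Nonconvergent descent methods on Riemannian manifolds

In this section $n\ge2$, and $\kappa$ is a desingularizing function with $\kappa'(r)\to\infty$ as $r\to0$. The latter holds whenever a $C^1$ function satisfies $\mathrm{KL}(\kappa)$ at a critical point that is not a local maximum. Indeed, each small ball around such a point meets all slightly higher levels, and the gradient is small on that ball.

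The inverse $\varphi=\kappa^{-1}$ is then $C^1$ on $[0,\kappa(\eta)]$ with $\varphi'(0)=0$. Let $\omega$ be any modulus for which $\varphi$ is $C^{1,\omega}$. After multiplying $\omega$ by a constant, we have on this interval
$$|\varphi'(y)-\varphi'(y')|\le\omega(|y-y'|),\qquad\omega(h)\ge h. \tag{5.1}$$
For levels $\eta\ge r_1>r_2>\cdots\to0$, we write
$$\Delta_j=r_j-r_{j+1},\qquad y_j=\kappa(r_j),\qquad h_j=y_j-y_{j+1},\qquad m_j=m(r_j)=\varphi'(y_j).$$

We first select the values of the iterates by a scalar recursion. Scalar worst-case sequences were used for complexity bounds in [5]. Here the recursion need not be monotone, and its orbit has to be chosen with care.

**Lemma 5.1.** *Let $I(\kappa)=\infty$ and $A\ge2$. There are levels $r_j\downarrow0$ such that*
$$\Delta_j=Am_j^2,\qquad\sum_jm_j=\infty,\qquad h_j\le2Am_j,\qquad m_j\le\omega(h_j).$$

*Proof.* Put $T(r)=r-Am(r)^2$. We first note that
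$$T\text{ takes a positive value in every interval }(0,b). \tag{5.2}$$
Otherwise $m(s)^2\ge s/A$ on $(0,b)$. Then $q_\kappa(r)\ge\min\{r/A,\,b-r\}$ on that interval, and $I(\kappa)$ would be finite.

Fix $\beta$ with $T(\beta)>0$. For $0<b\le T(\beta)$, let $F(b)$ be the least $r\in(b,\beta]$ with $T(r)=b$. It exists because $T(b)<b\le T(\beta)$, and we have $T\le b$ on $[b,F(b)]$. For large $N$, start at $1/N$ and iterate $F$ until the value exceeds $T(\beta)$. This takes finitely many steps, since $m$ has a positive minimum on $[1/N,\beta]$. Read backwards, the values form a finite sequence ending at $1/N$, with
$$r_1^N\in(T(\beta),\beta],\qquad r_{j+1}^N=T(r_j^N),\qquad T\le r_{j+1}^N\ \text{ on }[r_{j+1}^N,r_j^N].$$

Pass to a subsequence with $r_1^N\to r_1>0$. Suppose that $r_j^N\to r_j>0$. Then $r_{j+1}^N$ is defined for large $N$ and tends to $r_{j+1}:=T(r_j)\ge0$. Moreover $T\le r_{j+1}$ on $(r_{j+1},r_j]$, so (5.2) gives $r_{j+1}>0$. By induction we obtain an infinite positive orbit of $T$. It decreases to $0$, because $T$ has no positive fixed point, and it satisfies
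$$Am(s)^2\ge s-r_{j+1}\qquad\text{for }r_{j+1}<s\le r_j. \tag{5.3}$$

Integrating $\kappa'=1/m$ and using (5.3) gives $h_j\le2\sqrt{A\Delta_j}=2Am_j$. Let $E=\{r_j:j\ge1\}\cup[r_1,\eta]$. By (5.3), $\operatorname{dist}(\cdot,E)/A$ is a $1$-Lipschitz minorant of $m^2$, and hence is at most $q_\kappa$. Thus
$$\infty=\int_0^{r_1}q_\kappa^{-1/2}\le\sum_j2\sqrt{2A\Delta_j}=2\sqrt2\,A\sum_jm_j.$$
Finally, by (5.1),
$$2m_j^2\le\Delta_j=\int_{y_{j+1}}^{y_j}\varphi'\le\omega(h_j)\big(m_j+\omega(h_j)\big),$$
which forces $m_j\le\omega(h_j)$. $\square$

The next proposition turns levels into iterates. We start from a radial function and rotate its gradient in a small ball around each intended iterate, so that the negative gradient points to the next one. The rotation is slow on a logarithmic scale, which preserves the lower bound on the gradient.

**Proposition 5.2.** *Let levels $r_j\downarrow0$, numbers $\ell_j>0$ and a constant $B\ge10$ satisfy*
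$$\ell_j\to0,\qquad\sum_j\ell_j=\infty,\qquad h_j\le B\ell_j,\qquad m_j\le2\omega(h_j). \tag{5.4}$$
*After discarding finitely many indices and renumbering, there are a nonnegative $f\in C^{1,\omega}(M)$ and points $x_j$ with the following properties:*

*(a) $f$ satisfies $\mathrm{KL}(\kappa)$ at every point, and $\{f\le f(x_1)\}$ is compact;*

*(b) $K=f^{-1}(0)$ is a closed geodesic ball, and $f\ge\varphi(\operatorname{dist}(\cdot,K))$ near $K$;*

*(c) $f(x_j)=r_j$, $\ 0<\|\operatorname{grad}f(x_j)\|\le10m_j$, and $x_{j+1}=R_{x_j}\big(-\frac{\ell_j}{m_j}\operatorname{grad}f(x_j)\big)$;*

*(d) the accumulation points of $\{x_j\}$ form a circle in the boundary of $K$.*

*Proof.* **The points.** Take normal coordinates on a ball $|x|<3\delta$. Choose $3\delta$ smaller than the injectivity radius at the center, and so small that the eigenvalues of the metric matrix $G(x)$ lie in $[0.9,1.1]$. Fix $y_*>0$ with $2y_*\le\min\{\kappa(\eta),B\delta\}$. Keep only indices $j\ge2$ with $2y_j<y_*$, and set
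$$x_j=(\delta+y_j/B)(\cos\vartheta_j,\sin\vartheta_j,0,\dots,0),\qquad\vartheta_{j+1}=\vartheta_j+7\ell_j/\delta.$$
The angles tend to infinity and their increments tend to zero. So $\{x_j\}$ accumulates exactly at a circle of radius $\delta$. Also
$$|x_{j+1}-x_j|^2=(h_j/B)^2+(49+o(1))\ell_j^2,\qquad h_j/B\le\ell_j.$$
By the inverse function theorem, for large $j$ there is $d_j=x_{j+1}-x_j+o(\ell_j)$ with $R_{x_j}(d_j)=x_{j+1}$. Discarding further indices, we have $6\ell_j\le|d_j|\le8\ell_j$. Hence
$$\|d_j\|\le10\ell_j,\qquad\text{and}\qquad v_j:=-G(x_j)d_j/\ell_j\quad\text{satisfies}\quad5\le|v_j|\le9.$$

**The rotation.** Put $u_0(x)=B(|x|-\delta)$, so that $u_0(x_j)=y_j$. Let $\sigma_j=\min\{h_{j-1},h_j\}$. By (5.1) and (5.4), $m_j\le m_{j-1}+\omega(h_{j-1})\le3\omega(h_{j-1})$. Therefore
$$m_j\le3\omega(\sigma_j). \tag{5.5}$$
Let $Q_j$ be the closed Euclidean ball with center $x_j$ and radius $\rho_j=\sigma_j/(6B)$. On $Q_j$ we have $|u_0-y_j|\le\sigma_j/6$. Hence these balls are pairwise disjoint and lie in $\{0<u_0<y_*\}$. We may assume that $|\nabla u_0-\nabla u_0(x_j)|\le1$ on $Q_j$.

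Since $n\ge2$, there are smooth paths $V_j:\mathbb R\to\{v:4\le|v|\le B\}$ such that
$$V_j=v_j\ \text{ on }(-\infty,-T_0],\qquad V_j=\nabla u_0(x_j)\ \text{ on }[0,\infty),\qquad|V_j'|,\,|V_j''|\le1,$$
where $T_0$ depends only on $B$. To obtain them, interpolate length and angle slowly in a plane containing the two vectors. Define
$$w_j(x)=\Big\langle V_j\Big(\log\frac{|x-x_j|}{\rho_j}\Big)-\nabla u_0(x_j),\ x-x_j\Big\rangle,\qquad w_j(x_j)=0.$$
This function is smooth, affine near $x_j$, and zero outside $Q_j$. With $e=(x-x_j)/|x-x_j|$,
$$\nabla w_j=V_j-\nabla u_0(x_j)+\langle V_j',e\rangle e.$$
Consequently, with $C$ independent of $j$,
$$|w_j|\le\sigma_j/3,\qquad|\nabla w_j|\le2B+1,\qquad|\nabla^2w_j|\le C/\sigma_j. \tag{5.6}$$

Let $u=u_0+\sum_jw_j$. This function is Lipschitz, and it is smooth for $|x|>\delta$. It satisfies
$$u(x_j)=y_j,\qquad\nabla u(x_j)=v_j,\qquad|\nabla u|\ge2\ \text{ for }|x|>\delta. \tag{5.7}$$
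Indeed, $|\nabla u|\ge|V_j|-2$ on $Q_j$, and $|\nabla u|=B$ outside the balls. Since $\sigma_j<y_j$, on $Q_j$ we also have
$$|u-y_j|\le\sigma_j/2,\qquad u_0/2\le u<y_*. \tag{5.8}$$

**The function.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,y_*]$ and is positive exactly on $(-\infty,2y_*)$. Define $\psi$ by $\psi(0)=0$, $\psi'=\chi\varphi'$ on $[0,2y_*]$, and $\psi'=0$ elsewhere. Then $\psi$ is $C^{1,\omega}$ and agrees with $\varphi$ on $[0,y_*]$. Put $f=\psi\circ u$. For $|x|\ge2\delta$ this equals $\max\psi$, and we extend $f$ to $M$ by that constant.

Since $u$ is Lipschitz and $\psi'(0)=0$, the function $f$ is differentiable with zero gradient on $K=\{|x|\le\delta\}$. Outside $K$,
$$\nabla f=\psi'(u)\nabla u_0+\sum_jF_j,\qquad F_j=\psi'(u)\nabla w_j.$$
The first term, extended by zero on $K$, has modulus $C\omega$. By (5.1), (5.5) and (5.8), $\psi'(u)\le4\omega(\sigma_j)$ on $Q_j$. Thus, for $x,x'\in Q_j$, (5.6) gives
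$$|F_j(x)-F_j(x')|\le C\omega(|x-x'|)+C\,\frac{\omega(\sigma_j)}{\sigma_j}|x-x'|\le2C\omega(|x-x'|),$$
with $C$ independent of $j$. Here we used $|x-x'|\le\sigma_j$ and the monotonicity of $\omega(h)/h$. Each $F_j$ vanishes outside the interior of $Q_j$, and the balls are disjoint. Hence $\sum_jF_j$ has modulus $4C\omega$, and $f\in C^{1,\omega}(M)$.

**The properties.** On $\{0<f<\varphi(y_*)\}$ we have $\kappa\circ f=u$. By (5.7),
$$\kappa'(f)\|\operatorname{grad}f\|=\|\operatorname{grad}u\|>1\quad\text{on this set.} \tag{5.9}$$
This proves $\mathrm{KL}(\kappa)$ at the points of $K$. All other critical points are global maximizers, where the inequality is vacuous. At noncritical points it holds because $m(r)\to0$. Every sublevel set of height less than $\max\psi$ is compact, so (a) follows.

Outside $K$ we have $u\ge u_0/2\ge\operatorname{dist}(\cdot,K)$ in the chart, which gives (b). By (5.7), $f(x_j)=r_j$ and
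$$\operatorname{grad}f(x_j)=m_jG(x_j)^{-1}v_j=-\frac{m_j}{\ell_j}d_j.$$
This proves (c), and (d) was shown at the start. $\square$

We can now prove that the conditions on $\kappa$ in Section 4 are exact.

**Theorem 5.3.** *Let $M$ be complete of dimension $n\ge2$, let $R$ be any retraction, and let $\kappa$ be a desingularizing function with $\kappa'(0+)=\infty$. Consider all locally Lipschitz functions on $M$ that satisfy $\mathrm{KL}(\kappa)$ at every point.*

*(i) All their safeguarded descent sequences converge if and only if $I(\kappa)<\infty$.*

*(ii) All their descent sequences converge if and only if $J(\kappa)<\infty$.*

*If either integral is infinite and $\kappa^{-1}$ is $C^{1,\omega}$, the corresponding failure occurs for a function $f\in C^{1,\omega}(M)$ with compact initial sublevel set and a sequence that accumulates at a circle and satisfies*
$$x_{j+1}=R_{x_j}(-t_j\operatorname{grad}f(x_j)),\qquad f(x_j)-f(x_{j+1})\ge t_j\|\operatorname{grad}f(x_j)\|^2. \tag{5.10}$$
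*If $I(\kappa)=\infty$, then for each prescribed $t>0$ the function can be chosen so that all $t_j=t$. The sequence is then the run of the algorithm with $P_j=\mathrm{id}$ and $t_1^*=t^-=t$, whatever its other parameters are.*

*Proof.* Sufficiency follows from Theorem 4.2. For necessity, recall that $\kappa^{-1}$ is $C^{1,\omega}$ for some $\omega$. It is enough to find levels and numbers $\ell_j$ satisfying (5.4) and
$$\Delta_j\ge100\,\ell_jm_j. \tag{5.11}$$
Proposition 5.2 then gives (5.10) with $t_j=\ell_j/m_j$.

Suppose that $I(\kappa)=\infty$. Apply Lemma 5.1 with $A=\max\{2,100t\}$, and put $\ell_j=tm_j$ and $B=\max\{10,2A/t\}$. Since $m_j\to0$, both (5.4) and (5.11) hold, and $t_j=t$. As $f$ is $C^1$, the first trial step of the algorithm is $-t\operatorname{grad}f(x_j)$. By (5.10) it is accepted for every $c_1<1$, and the memorized step size remains $t^-=t$.

Suppose that $J(\kappa)=\infty$. Let $r_j$ be the largest $r\in(0,\eta]$ with $m(r)=2^{1-j}m(\eta)$. Then $r_1=\eta$, the levels decrease to $0$, and $\kappa'\le2/m_j$ on $[r_{j+1},\eta]$. With $a_j=\Delta_j/m_j$ we obtain
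$$h_j\le2a_j,\qquad\infty=J(\kappa)\le2\sum_ja_j,\qquad m_j=2(m_j-m_{j+1})\le2\omega(h_j).$$
Choose $0<e_j\le a_j$ with $e_j\to0$ and $\sum_je_j=\infty$. For instance, with $a_j'=\min\{a_j,1\}$, take $e_j=a_j'/(1+a_1'+\dots+a_j')$. Then $\ell_j=(h_j+e_j)/300$ satisfies (5.4) with $B=300$. Since $\ell_j\le a_j/100$, it also satisfies (5.11). $\square$

Applying the theorem to the function $\kappa$ of Proposition 3.6, and using Proposition 5.2(b), shows that the regularity assumptions of Corollary 4.3 are sharp as well.

**Corollary 5.4.** *Let $M$ be complete of dimension $n\ge2$, let $R$ be a retraction, let $t>0$, and let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0$. There are a desingularizing function $\kappa$, a function $f\in C^{1,\omega}(M)$ and a point $x_1$ such that:*

- *$f$ has a strict standard model, satisfies $\mathrm{KL}(\kappa)$ everywhere, and $\{f\le f(x_1)\}$ is compact;*
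- *$f-\min f\ge\operatorname{dist}(\cdot,\operatorname{argmin}f)^2/512$ near $\operatorname{argmin}f$;*
- *the run of the algorithm from $x_1$ with $P_j=\mathrm{id}$ and $t_1^*=t^-=t$ never backtracks and accumulates at a circle.*

*For $\omega(h)=h^\alpha$ with $0<\alpha<1$, one can also have $\kappa'\in L^p$ for every $1\le p<(1+\alpha)/(2\alpha)$.*

*Remark 5.5.* The failure in Corollary 5.4 is specific to discrete descent. By (5.9), every negative gradient curve starting at a point $x$ of the initial sublevel set has length at most $\kappa(f(x))$.

The large step size safeguard is also essential in Corollary 4.3. Theorem 5.3(ii), applied to Example 3.5, gives a $C^{1,1}$ function on which every safeguarded descent sequence converges, while a sequence satisfying (5.10) with unbounded step sizes does not.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531-547.

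[2] F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén, *Nonmonotone subgradient methods based on a local descent lemma*, arXiv:2510.19341.

[3] H. Attouch, J. Bolte, B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods*, Math. Program., 137 (2013), pp. 91-129.

[4] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319-3363.

[5] J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471-507.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] S. Hosseini, *Convergence of nonsmooth descent methods via Kurdyka-Łojasiewicz inequality on Riemannian manifolds*, INS Preprint No. 1523, University of Bonn, November 2015.

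[8] C. Kanzow, L. Lehmann, *A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds*, arXiv:2605.26909.

[9] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769-783.

[10] D. Noll, *Convergence of non-smooth descent methods using the Kurdyka-Łojasiewicz inequality*, J. Optim. Theory Appl., 160 (2014), pp. 553-572.

[11] R. Ríos-Zertuche, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699.

[12] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] X. Wang, Z. Wang, *The exact modulus of the generalized concave Kurdyka-Łojasiewicz property*, arXiv:2008.13257.
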